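\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}

\title{Insider Trading with Penalties under Uniform Noise:\\ A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carr\'e, Collin-Dufresne and Gabriel that the one-period Kyle model with penalties has one equilibrium, up to changes of the insider's demand on a countable set. The setting is theirs. Value and noise are uniform on $[-1,1]$, the insider's orders lie in $[-1,1]$, and out-of-equilibrium order flows receive the extreme prices. The penalty is any non-decreasing, left-continuous function of the order size that vanishes at zero.

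The proof rests on one identity: the price is the prior mass of the values ruled out as too low, minus the mass of those ruled out as too high. Averaging it gives the expected price of every admissible order at once. Uniqueness follows without assuming that the demand is odd or monotone.

In the same setting, we also shorten the derivation of the regulator's efficient frontier, with and without a cap on penalties.
\end{abstract}

\section{Introduction}

This paper gives a short, self-contained proof of existence and uniqueness of equilibrium in a one-period \citet{Kyle85} model with uniform distributions, bounded orders and a penalty on the insider's trades.

Most general results on the one-period model concern the case without penalties. \citet{RV} obtain uniqueness when the insider sees the noise traders' order. \citet{KL} prove existence, allowing mixed strategies, in a model with compactly supported distributions. In the Gaussian model, uniqueness among all Borel strategies is a recent theorem of \citet{MT}, who build on \citet{MMT}.

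\citet{CCG}, henceforth CCG, introduced the model studied here, and the theorem is theirs (their Theorem 4). So is the insight that the expected price is linear even when the price is not. They write the price in terms of two truncated generalised inverses of the demand, and differentiate the expected price over the range of equilibrium orders. They then run a second computation for orders outside that range. Three further lemmas deal with the set of maximisers. This is the only earlier proof we know. Our comparisons are with the arXiv text, as we have not seen the full text of the later versions.

We replace the inverses by a formula for the price that is \emph{linear in the distribution of the insider's order}, and that holds both in and out of equilibrium. One exchange of expectations then gives the expected price of every order. Nothing has to be inverted or differentiated, and the second computation disappears.

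The formula also supplies a step that is missing from the original argument. CCG prove that the expected price of an order $x$ is $x/2$ when the demand is odd, and their uniqueness proof applies this to an arbitrary non-decreasing demand. For such a demand the expected price is in fact $(x-m)/2$, where $m$ is the mean order. We show in two lines that $m=0$ in equilibrium.

Section \ref{sec:main} contains the whole proof. Sections \ref{sec:frontier} and \ref{sec:cap} are applications, and give short proofs of two results of CCG on optimal regulation. We do not revisit their results on pecuniary fines.

\section{The Model}

The fundamental value $v$ and the noise traders' order $u$ are independent and uniform on $[-1,1]$. The insider sees $v$ and submits an order $X(v)\in[-1,1]$. The market maker sees only $d=X(v)+u$ and quotes a price $P(d)$, where $P:\mathbb{R}\to[-1,1]$ is Borel.

\subsection{The insider's problem}

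An order $x$ incurs a penalty $C(x)$. The class $\mathcal{C}$ of admissible penalties consists of the even functions $C:[-1,1]\to\mathbb{R}_+$ with $C(0)=0$ that are non-decreasing and left-continuous on $[0,1]$. Such functions are lower semicontinuous.

Write $\hat P(x)=\E[P(x+u)]$ for the \emph{expected price} of the order $x$. A pair $(X,P)$ is an \emph{equilibrium} of the game $\mathcal{K}(C)$ if
\begin{align}
X(v)&\in\operatorname*{arg\,max}_{x\in[-1,1]}\ \bigl\{x\bigl(v-\hat P(x)\bigr)-C(x)\bigr\}\quad\text{for every }v\in[-1,1],\label{eq:opt}\\
P(d)&=\E[v\mid X(v)+u=d].\label{eq:bayes}
\end{align}
Two equilibria are \emph{indistinguishable} if their demands differ on a countable set at most.

\subsection{Pricing in and out of equilibrium}

Lemma \ref{lem:mono} below shows that \eqref{eq:opt} makes $X$ non-decreasing, so we need to interpret \eqref{eq:bayes} only for such $X$. The density of $d$ given $v$ is $\frac12\ind_{|d-X(v)|\le1}$. By Bayes' rule, $v$ given $d$ is therefore uniform on the interval
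\[
V_d=\{v\in[-1,1]:\ |d-X(v)|\le 1\},
\]
which may be a single point, and $P(d)$ is the midpoint of $V_d$. This defines the price for $X(-1)-1\le d\le X(1)+1$, because $V_d$ then contains $1$ if $d\ge0$ and $-1$ if $d\le0$. The other values of $d$ cannot occur. As in CCG, they receive the extreme prices:\footnote{CCG write the second threshold as $-X(1)-1$, which is the same for odd $X$. The Appendix shows that the difference is immaterial: no choice of out-of-equilibrium prices in $[-1,1]$ supports any other demand.}
\begin{equation}\label{eq:off}
P(d)=1\ \text{ for }d>X(1)+1,\qquad P(d)=-1\ \text{ for }d<X(-1)-1.
\end{equation}
We include \eqref{eq:off} in the definition of equilibrium, and write $P(X)$ for the price function given by \eqref{eq:bayes} and \eqref{eq:off}.

\section{Existence and uniqueness of equilibrium}\label{sec:main}

For $x\in[-1,1]$ and $w\in\mathbb{R}$, let
\[
\psi(x,w)=x\Bigl(w-\frac x2\Bigr)-C(x).
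\]

\begin{theorem}\label{thm:main}
Let $C\in\mathcal{C}$. The game $\mathcal{K}(C)$ has an equilibrium. Any two equilibria are indistinguishable and have the same price function. The equilibria are exactly the pairs $(X,P(X))$ such that $X(v)$ maximises $\psi(\cdot,v)$ for every $v\in[-1,1]$.
\end{theorem}

\subsection{The expected price function is affine}

\begin{lemma}\label{lem:price}
Let $X:[-1,1]\to[-1,1]$ be non-decreasing, $m=\E[X(v)]$ and $P=P(X)$. For every real number $d$,
\begin{equation}\label{eq:key}
P(d)=\Prob\bigl(d-X(v)>1\bigr)-\Prob\bigl(d-X(v)<-1\bigr).
\end{equation}
Consequently $\hat P(x)=(x-m)/2$ for every $x\in[-1,1]$.
\end{lemma}

\begin{proof}
Call the two probabilities $a$ and $b$. As $X$ is non-decreasing, $V_d$ is obtained from $[-1,1]$ by removing a piece of length $2a$ on the left and a piece of length $2b$ on the right. If $V_d$ is not empty, its midpoint is thus $a-b$. Otherwise we are in one of the two cases of \eqref{eq:off}, where $(a,b)$ is $(1,0)$ and $(0,1)$ respectively. This proves \eqref{eq:key}.

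For $|y|\le2$, uniformity of $u$ gives
\begin{equation}\label{eq:tails}
\Prob(y+u>1)=\tfrac12\max(y,0),\qquad \Prob(y+u<-1)=\tfrac12\max(-y,0),
\end{equation}
and the difference of these two numbers is $y/2$. Put $d=x+u$ in \eqref{eq:key} and integrate over $u$ first, with $y=x-X(v)$. The result is $\hat P(x)=\E[x-X(v)]/2$.
\end{proof}

In words, every value that is ruled out as too low pushes the price up by its own prior mass. A value at which the insider would order $y$ less than $x$ is ruled out with probability $y/2$. Values at which she would order more act in the opposite way, and the contributions add up.

\subsection{Optimal demands are non-decreasing}

The next lemma is the standard revealed-preference argument. CCG apply it to $\psi$ in their Lemma 3. Monotonicity of equilibrium demands in other Kyle models is found in \citet{MMT} and \citet{KL}.

\begin{lemma}\label{lem:mono}
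Let $f:[-1,1]\to\mathbb{R}$ be any function and let $w_1<w_2$. If $x_i$ maximises $xw_i-f(x)$ for $i=1,2$, then $x_1\le x_2$.
\end{lemma}

\begin{proof}
Optimality gives $(x_2-x_1)w_1\le f(x_2)-f(x_1)\le(x_2-x_1)w_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Since $C$ is lower semicontinuous, $\psi(\cdot,w)$ has a maximiser $\xi(w)\in[-1,1]$ for every real $w$. We can take $\xi$ odd, because $\psi(-x,-w)=\psi(x,w)$ and $0$ maximises $\psi(\cdot,0)$. By Lemma \ref{lem:mono}, $\xi$ is non-decreasing, and every maximiser at $w$ lies between the left and right limits of $\xi$ at $w$. A monotone function has at most countably many jumps, so
\begin{equation}\label{eq:single}
\xi(w)\text{ is the only maximiser of }\psi(\cdot,w),\text{ for all but countably many }w.
\end{equation}

\noindent\emph{Existence.} Let $X(v)$ maximise $\psi(\cdot,v)$ for every $v\in[-1,1]$. Then $X$ is non-decreasing by Lemma \ref{lem:mono}, and its mean is zero by \eqref{eq:single} and the oddness of $\xi$. By Lemma \ref{lem:price}, the insider's objective against $P(X)$ is $\psi(\cdot,v)$. Hence $(X,P(X))$ is an equilibrium.

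\medskip

\noindent\emph{Uniqueness.} Let $(X,P)$ be any equilibrium. Lemma \ref{lem:mono}, with $f(x)=x\hat P(x)+C(x)$, shows that $X$ is non-decreasing. Let $m$ be its mean. By Lemma \ref{lem:price}, the objective in \eqref{eq:opt} is $\psi(x,v+m/2)$. Using \eqref{eq:single} and then the oddness of $\xi$, we get
\begin{equation}\label{eq:mean}
|m|=\frac12\left|\int_{-1+m/2}^{1+m/2}\xi(w)\ud w\right|
=\frac12\left|\int_{1-m/2}^{1+m/2}\xi(w)\ud w\right|\le\frac{|m|}{2}.
\end{equation}
So $m=0$, and $X(v)$ maximises $\psi(\cdot,v)$ for every $v$. By \eqref{eq:single}, $X=\xi$ outside a countable set, and by \eqref{eq:key}, $P=P(\xi)$. \qed

\subsection{An example of a non-linear equilibrium}

The statement in CCG adds that $X$ and $P$ need not be linear. Their first example shows this. Let $C(x)=K\ind_{x\ne0}$ with $0<K<1/2$. For $v\neq0$, the best non-zero order is $v$ and it earns $v^2/2-K$. Thus $X(v)=v\,\ind_{|v|>\sqrt{2K}}$. By \eqref{eq:key}, $P(d)=\Prob(X(v)<d-1)$ for $d\ge0$, so the price jumps by $\sqrt{2K}$ at $d=1$.

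\section{The efficient frontier}\label{sec:frontier}

The regulator cares about the noise traders' expected gain and the expected posterior standard deviation,
\[
G=\E\bigl[u\,(v-P(d))\bigr],\qquad S=\E[\sigma(v\mid d)].
\]
A penalty \emph{implements} the point $(G,S)$ of its equilibrium. An implementable point is \emph{efficient} if no other implementable point $(G',S')$ has $G'\ge G$ and $S'\le S$. For $k\in[0,1]$, let $\mathcal{O}(k)$ be the set of $C\in\mathcal{C}$ such that
\[
C(x)\ge x\Bigl(k-\frac x2\Bigr)\ \text{ on }[0,k],\qquad C(x)=\frac{k^2}{2}\ \text{ on }(k,1].
\]

\begin{theorem}[CCG, Section 4]\label{thm:frontier}
As $C$ ranges over $\mathcal{C}$, the efficient points form the segment $\sqrt3\,S=1+2G$, $-1/6\le G\le0$. A penalty implements an efficient point if and only if it belongs to some $\mathcal{O}(k)$. The equilibrium demand is then $v\,\ind_{|v|>k}$, up to indistinguishability, and $G=-(1-k^3)/6$.
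\end{theorem}

\subsection{Formulas for the regulator's objective}

In this section and the next, $X$ is the odd equilibrium demand $\xi$, and $\pi(v)=\psi(X(v),v)$ is the insider's net profit. The formulas below are due to CCG. The one for $\pi$ is a case of the envelope theorem \citep{MS}. The computation of $S$ becomes short if one uses \eqref{eq:tails} and the classical covariance formula for Gini's mean difference, which we rederive.

\begin{lemma}\label{lem:formulas}
For $v\in[0,1]$, we have $0\le X(v)\le v$ and $\pi(v)=\int_0^vX$. Moreover,
\[
G=-\int_0^1X(v)\Bigl(v-\frac{X(v)}2\Bigr)\ud v,\qquad \sqrt3\,S=1-\int_0^1vX(v)\ud v.
\]
\end{lemma}

\begin{proof}
We have $X(v)\ge X(0)=0$, and $X(v)\le v$ because $\psi(\cdot,v)$ is strictly decreasing on $[v,1]$. For $s<t$, optimality gives $(t-s)X(s)\le\pi(t)-\pi(s)\le(t-s)X(t)$. Since $\pi(0)=0$, Riemann sums yield $\pi(v)=\int_0^vX$.

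By \eqref{eq:bayes}, $\E[d\,(v-P(d))]=0$. As $u=d-X(v)$, it follows that $G=-\E[X(v)(v-\hat P(X(v)))]$, where $\hat P(x)=x/2$.

Let $v'$ be a copy of $v$, independent of $(u,v)$. A uniform law on an interval of length $L$ has standard deviation $L/(2\sqrt3)$, so $\sqrt3\,S=\Prob(v'\in V_d)$ with $d=X(v)+u$. By \eqref{eq:tails},
\[
1-\sqrt3\,S=\Prob\bigl(|X(v)-X(v')+u|>1\bigr)=\tfrac12\E|X(v)-X(v')|.
\]
As $X$ is non-decreasing, the last term equals $\E[X(v)\operatorname{sgn}(v-v')]=\E[vX(v)]$. Oddness of $X$ turns the expectations for $G$ and $S$ into integrals over $[0,1]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:frontier}}

\noindent\emph{Step 1: a lower bound.} By Lemma \ref{lem:formulas}, $-1/6\le G\le0$ and
\[
\sqrt3\,S-(1+2G)=\int_0^1X(v)\bigl(v-X(v)\bigr)\ud v\ge0.
\]
Equality means that $X(v)\in\{0,v\}$ almost everywhere. As $X$ is non-decreasing, this holds if and only if, for some $k\in[0,1]$,
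\begin{equation}\label{eq:cutoff}
X(v)=v\,\ind_{v>k}\quad\text{for almost every }v\in[0,1].
\end{equation}
In that case $G=-(1-k^3)/6$. Monotonicity and $0\le X(v)\le v$ extend \eqref{eq:cutoff} to every $v\ne k$.

\medskip

\noindent\emph{Step 2: \eqref{eq:cutoff} holds if and only if $C\in\mathcal{O}(k)$.} The first condition defining $\mathcal{O}(k)$ says that $\psi(\cdot,k)\le0$ on $[0,k]$. Since $X(k)\in[0,k]$, it is equivalent to $\pi(k)=0$, that is, to $X=0$ almost everywhere on $[0,k]$. Suppose that it holds. If $X(v)=v$ on $(k,1]$, then $v^2/2-C(v)=\pi(v)=(v^2-k^2)/2$ there, which is the second condition. Conversely, if the second condition holds and $k<1$, then
\[
\int_k^1X=\pi(1)\ge\psi(1,1)=\frac{1-k^2}{2}=\int_k^1v\ud v.
\]
Since $X(v)\le v$, this forces $X(v)=v$ almost everywhere on $(k,1]$.

\medskip

\noindent\emph{Step 3: conclusion.} The penalty $\frac{k^2}{2}\ind_{x\ne0}$ belongs to $\mathcal{O}(k)$, so the whole segment is implementable. Every other implementable point lies directly above a point of the segment, and is not efficient. The points of the segment are efficient because its slope is positive. \qed

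\section{The efficient frontier under a cap on penalties}\label{sec:cap}

With non-pecuniary penalties, a limit on the regulator's budget takes the form of a cap $C\le K$. CCG prove the next result in six steps, by passing to the distribution function of $v-X(v)$. A pointwise inequality is enough.

Fix $K\in[0,1/2]$. For $0\le\alpha\le1-\sqrt{2K}$, let $X_\alpha$ be the odd demand that equals $\alpha$ on $(\alpha,\alpha+\sqrt{2K}]$ and equals $v$ on the rest of $[0,1]$.

\begin{theorem}[CCG, Section 5.1]\label{thm:cap}
If $C\in\mathcal{C}$ and $C\le K$, then $|G|\ge\bigl(1-(2K)^{3/2}\bigr)/6$. Equality holds if and only if the equilibrium demand is one of the $X_\alpha$, up to indistinguishability. The penalty $K\ind_{|x|>\alpha}$ has equilibrium demand $X_\alpha$.
\end{theorem}

\begin{proof}
On $[0,1]$, set $g(v)=v-X(v)\ge0$ and $A(v)=\int_0^vg$. By Lemma \ref{lem:formulas}, $|G|=\frac16-\frac12\int_0^1g^2$ and
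\[
A(v)=\frac{v^2}{2}-\pi(v)=\frac{g(v)^2}{2}+C(X(v)).
\]
Hence $g\le\sqrt{2A}$. Also $A(1)\le\frac12-\psi(1,1)=C(1)\le K$. The bound follows:
\[
\int_0^1g^2\le\int_0^1A'\sqrt{2A}=\frac{(2A(1))^{3/2}}{3}\le\frac{(2K)^{3/2}}{3}.
\]

Equality requires that $A(1)=K$ and that, for almost every $v$, either $X(v)=v$ or $C(X(v))=0$. Let $\alpha$ be the largest zero of $C$, which exists by left-continuity. Then $X(v)=v$ on $[0,\alpha]$. So $X\ge\alpha$ on $(\alpha,1]$, and $X(v)\in\{\alpha,v\}$ almost everywhere there. By monotonicity, there is $\beta\in[\alpha,1]$ such that $X=\alpha$ on $(\alpha,\beta)$ and $X(v)=v$ on $(\beta,1]$. Finally, $K=A(1)=(\beta-\alpha)^2/2$ gives $\beta=\alpha+\sqrt{2K}$.

Conversely, $X_\alpha$ has $\int_0^1g^2=(2K)^{3/2}/3$. Under the penalty $K\ind_{|x|>\alpha}$, the insider minimises $(v-x)^2/2+K\ind_{|x|>\alpha}$. For $v\in[0,\alpha]$ she orders $v$. For $v>\alpha$ she orders $\alpha$ or $v$, according to whether $(v-\alpha)^2/2$ is below or above $K$. This is $X_\alpha$.
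\end{proof}

The penalties $\frac{k^2}{2}\ind_{x\ne0}$ with $k\le\sqrt{2K}$ respect the cap. They implement every point of the segment of Theorem \ref{thm:frontier} that the bound allows. By the argument of Step 3 above, these points form the efficient frontier under the cap.

\appendix

\section{Other out-of-equilibrium prices}

This appendix is not used in the proofs above. It shows that Theorem \ref{thm:main} does not depend on which of the two forms of \eqref{eq:off} is adopted. For existence, the equilibrium price $P(\xi)$ is odd by \eqref{eq:key}, so it also satisfies the convention as CCG write it. For uniqueness of the demand, no convention is needed.

\begin{proposition}
Let $C\in\mathcal{C}$ and let $Q:\mathbb{R}\to[-1,1]$ be Borel. Suppose that $X$ satisfies \eqref{eq:opt} against $Q$, and that $Q(d)=\E[v\mid d]$ almost surely, where $d=X(v)+u$. Then $X=\xi$ outside a countable set.
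\end{proposition}

\begin{proof}
By Lemma \ref{lem:mono}, $X$ is non-decreasing. Let $m$ be its mean, $P=P(X)$, $\ell=\lim_{v\downarrow-1}X(v)$ and $r=\lim_{v\uparrow1}X(v)$. The density of $d$ is positive on $(\ell-1,r+1)$, so $Q=P$ almost everywhere there. By \eqref{eq:key}, $P=1$ on $(r+1,\infty)$ and $P=-1$ on $(-\infty,\ell-1)$. Therefore
\[
\hat Q\ge\hat P\text{ on }[-1,\ell],\qquad \hat Q=\hat P\text{ on }[\ell,r],\qquad \hat Q\le\hat P\text{ on }[r,1].
\]

Suppose that $r<0$. The order $x=X(1/2)\in[\ell,r]$ is then negative, and $\hat Q(x)=(x-m)/2<1/2$. At $v=1/2$ this order does strictly worse than not trading, a contradiction. So $r\ge0$, and likewise $\ell\le0$.

It follows that $x\hat Q(x)\le x\hat P(x)$ on $[-1,1]$, with equality on $[\ell,r]$. For $|v|<1$, the order $X(v)$ lies in $[\ell,r]$, so it remains optimal against $P$. That is, it maximises $\psi(\cdot,v+m/2)$. Now \eqref{eq:mean} gives $m=0$, and \eqref{eq:single} gives the claim.
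\end{proof}

\end{document}
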